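# The Optimal Rate for Estimating the Sign Noise on an Arbitrary Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a balanced signed graph and flip each sign independently with probability $s<1/2$. We determine, for every graph $G$, how accurately $s$ can be estimated when the node labels are unknown. Let $\beta_G(s)$ be the expected number of independent cycles that remain when each edge is kept with probability $(1-2s)^2$. For every $\varepsilon>0$, a polynomial-time estimator has error $O(\beta_G(s+\varepsilon)^{-1/2})$, and no estimator has error $o(\beta_G(s-\varepsilon)^{-1/2})$. The constants do not depend on $G$. The same quantity governs the relative entropy from uniformly random signs and the optimal error exponent in testing for balance. This gives a converse, on all graphs, to the comparison between noise and erasures. In particular, $s$ can be estimated at the rate $|E|^{-1/2}$ above the Kesten–Stigum threshold, both in the signed stochastic block model and on every graph of given minimum degree.

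**MSC2020:** 05C22, 62C20, 60K35, 05C80

**Keywords:** signed graphs, synchronization, minimax estimation, percolation, stochastic block models

## 1. Introduction

A signed graph is balanced if its nodes split into two camps, with positive edges inside the camps and negative edges between them. Observed networks are at best nearly balanced, and one wants to know what fraction of their signs is wrong.

We work in the following model. Let $G=(V,E)$ be any simple graph on $n$ nodes, and let $x\in\{\pm1\}^V$ be unknown. We observe $G$ and the signs
$$\sigma_{uv}=x_ux_v\xi_{uv},\qquad uv\in E,$$
where the $\xi_e$ are independent and equal $-1$ with probability $s$. Throughout, $\theta=1-2s$.

Robertson [19] showed that in the signed stochastic block model (SSBM) with at least logarithmic degrees, the least eigenvalue $\lambda_1(\mathcal L)$ of the normalized signed Laplacian converges to $2s$. He proposed reading this eigenvalue as a measure of the proportion of wrong signs. On other graphs that reading fails. On a union of many triangles, for example, $\lambda_1(\mathcal L)=0$ with high probability, although $s$ is easy to estimate. This leads to the question we answer: how much does a given graph reveal about $s$, and can that information be extracted efficiently?

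Let $\omega\subseteq E$ contain each edge independently with probability $t$. Its *cycle rank* is $\operatorname{cyc}(\omega)=|\omega|-n+\#\{\text{components of }(V,\omega)\}$. Put
$$b_G(t)=\mathbb E\operatorname{cyc}(\omega),\qquad \beta_G(s)=b_G\big((1-2s)^2\big).$$
Our main result says that $\beta_G$ is the effective sample size.

**Theorem 1.1** (Informal statement of Theorems 4.1 and 4.3). *Fix $\varepsilon>0$. There is a polynomial-time estimator which, on every graph and for all labels, satisfies*
$$|\hat s-s|\le C\,\beta_G(s+\varepsilon)^{-1/2}$$
*with probability $0.99$. No estimator achieves accuracy $c\min\{1,\beta_G(s-\varepsilon)^{-1/2}\}$ uniformly near $s$. The constants $c,C>0$ depend only on $\varepsilon$.*

Nothing is assumed about degrees, expansion or short cycles, and the labels need not be recoverable. The theorem gives a sharp noise threshold for every target rate on every sequence of graphs (Remark 4.4). In the dense and sparse settings of [19], it gives the optimal rates $k^{-3/4}$ and $(k\log k)^{-1/2}$, where $k$ is the community size. The bounds proved there for $\lambda_1(\mathcal L)$ are $k^{-1/4}$ and $(\log k)^{-1/2}$.

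Now let $P_s$ be the law of $\sigma$ when $x$ is uniform, and let $Q$ be the uniform law on signatures.

**Theorem 1.2** (Informal statement of Theorem 4.5). *On every graph,*
$$c\,\beta_G(s+\varepsilon)\le D(P_s\|Q)\le\beta_G(s)\log 2 .$$
*The least total error of a test between $P_s$ and $Q$ lies between $2^{-1-\beta_G(s)}$ and $Ce^{-c\beta_G(s+\varepsilon)}$. The constants depend only on $s$ and $\varepsilon$.*

The upper bound on $D(P_s\|Q)$ is a known comparison between noise and erasures, and it holds for all binary linear codes. The converse is the new part. It fails for random linear codes, so its proof has to use the graph.

Both theorems come from one combinatorial result, Theorem 3.1. It produces a weighted family of cycles with total length of order $\beta_G$, whose signs are nearly uncorrelated. We build the family greedily, and we forbid a path once it carries too much weight. If the process ends early, the forbidden paths meet every cycle at low cost, which forces $\beta_G$ to be small.

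### 1.1 Related work

In block models of bounded degree, cycle counts give consistent tests and parameter estimates above the Kesten–Stigum threshold [11, 14]. The nonbacktracking spectrum can be used as well [21]. Signed cycles and self-avoiding walks are used at higher degrees in [5, 10]. These analyses rely on the randomness or homogeneity of the graph. On deterministic graphs, [1, 6] recover all the labels when every cut is large enough. De and Kunisky [7] prove lower bounds for detection under general variance profiles.

Percolation with parameter $(1-2s)^2$ bounds information from above on every graph, by Abbe and Boix-Adserà [2] and Polyanskiy and Wu [17, 18]; see also Samorodnitsky [20]. This is the closest earlier work, and our impossibility results are short deductions from it. We know of no earlier estimator or entropy bound that matches it on arbitrary graphs. Alon and Bachmat [4] and Nelson [16] show that degree conditions force a cycle after percolation.

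We borrow several ideas. Weighted path estimators of small energy appear in [3], and the energy method goes back to Lyons [13]. The alternative between a spread measure and a cheap cover is familiar from work on thresholds [9]. Lemma 3.5 is in the spirit of counting results for sparse graph classes [8]. Amplifying a test by reverse hypercontractivity follows [12].

### 1.2 Outline of this article

Section 2 fixes notation and quotes two inequalities. Section 3 constructs the weighted cycles. Section 4 applies them to estimation, to testing and to the SSBM. Appendix A contains the deferred proofs.

## 2. Background

### 2.1 Signed graphs and even sets

Paths and cycles do not repeat nodes. We identify them with their edge sets, so $|P|$ is the length of $P$. A set $F\subseteq E$ is *even* if every node has even degree in it. For even $F$, the product $\sigma_F=\prod_{e\in F}\sigma_e$ does not depend on $x$, and
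$$\mathbb E\sigma_F=\theta^{|F|},\qquad 0\le\operatorname{Cov}(\sigma_F,\sigma_{F'})\le\theta^{|F|+|F'|-2|F\cap F'|}\,\mathbf 1\{F\cap F'\neq\varnothing\}.\tag{1}$$
A *weighting* $w$ is a nonnegative function on nonempty even sets. Its *energy* is
$$\mathcal E_t(w)=\sum_{F\cap F'\ne\varnothing}w(F)w(F')\,t^{-|F\cap F'|}.$$

To *split* a node is to replace it by two nodes and share its edges between them. The edge set is unchanged, and a set that is even after splitting was even before.

### 2.2 Percolation and noise

**Lemma 2.1.** *The function $b_G(t)$ has the following properties.*

1. *It is nondecreasing in $t$, additive over disjoint unions, and at least $t|E|-n$. Deleting an edge or splitting a node lowers it by at most $1$.*
2. *At most $j\,t^{-j}b_G(t)$ edges lie on cycles of length at most $j$.*
3. *Let $t'<t$ and $r\ge1$. Let $\pi_e$ be the probability that, under $t'$-percolation on $G-e$, both ends of $e$ lie in components with at least $r$ nodes. Then $b_G(t)\ge(t-t')\sum_e\pi_e-n/r$.*

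The proof is in Appendix A.1. We also use two published results.

**Theorem 2.2** ([17, Propositions 14 and 15]). *Let $\mu,\mu'$ be laws on $\{\pm1\}^E$. Let $N_\rho$ flip each coordinate independently with probability $(1-\rho)/2$. Then*
$$D(N_\rho\mu\,\|\,N_\rho\mu')\le\mathbb E\,D(\mu_\omega\|\mu'_\omega),$$
*where $\omega$ is $\rho^2$-percolation and $\mu_\omega$ is the marginal of $\mu$ on $\omega$.*

**Theorem 2.3** ([15]). *On a finite product probability space, let $T$ be the operator that resamples each coordinate independently with probability $\alpha$. If $f>0$, $0<p<1$ and $1-\alpha\le\frac{1-p}{1+p}$, then $\mathbb E(Tf)^{-p}\le(\mathbb Ef^p)^{-1}$.*

## 3. Weightings of low energy

**Theorem 3.1.** *Let $0<t_0<t<1$. There are $c,C>0$ such that, for every graph $G$ and every $B$ with $C\le B\le b_G(t_0)$, some weighting $w$ satisfies*
$$\sum_Fw(F)\min\{|F|,B^{1/4}\}\ge cB\qquad\text{and}\qquad\mathcal E_t(w)\le CB.\tag{2}$$
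*It can be computed from $G$ and $B$ deterministically in time $n^{C}$.*

### 3.1 The construction

Choose $\tau\in(t_0,t)$, $\kappa>0$ and $\eta\in(0,1/2)$, with $\tau$ and $e^{-\kappa}$ rational, such that
$$(\tau e^{2\kappa})^{1-\eta}\le t.\tag{3}$$
Put $\phi(j)=e^{-\kappa\lceil\sqrt j\rceil}$ for $j\ge0$. For $\ell\geq 1$ put $M_\ell=\lfloor\phi(\ell)\tau^{-\ell}\rfloor+1$. Then $M_\ell\ge2$ and $\phi(\ell)<M_\ell\tau^\ell\le2\phi(\ell)$.

Let $R$ be a large integer depending only on these parameters. The constants in Lemmas 3.2–3.4 do not depend on $R$. Write $b=b_G(t_0)$.

**Step 1: short cycles.** Find a maximal family of edge-disjoint cycles of length at most $R$. If it has at least $B/(10R)$ members, give weight $1$ to $\lceil B/(10R)\rceil$ of them. Then (2) holds and we are done. Otherwise delete all their edges. This removes at most $b/10$ edges and leaves girth greater than $R$.

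**Step 2: splitting.** Let $\mathcal D_j$ be the set of edges that now lie on a cycle of length at most $j$, and let $\Delta_j=\lceil(2/t_0)^j\rceil$. For $j=R+1,\dots,n$ in turn, split each node meeting $d>\Delta_j$ edges of $\mathcal D_j$ into $\lceil d/\Delta_j\rceil$ nodes, each meeting at most $\Delta_j$ of them.

Call the resulting graph $G'$. It has girth greater than $R$ and at most $n^2$ nodes. From now on, all paths and cycles are in $G'$.

Two distinct nodes are *$j$-close* if they are joined by a path of at most $j$ edges, all in $\mathcal D_j$. A path of length $m$ is *bent* if its ends are $\lfloor m^{1/3}\rfloor$-close.

**Lemma 3.2.** *For large $R$ we have $b_{G'}(t_0)\ge0.8\,b$. There are at most $b\,e^{Cj^2}$ pairs of $j$-close nodes, and none if $j\le R$.*

**Step 3: packing.** We collect weighted *objects* of two kinds. Each object $o$ has a weight $w(o)$, a *spine*, and an even set $F(o)$.

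- A *pair* consists of two paths $(\gamma_1,\gamma_2)$ with the same start, end and length $\ell$. Its weight is $\tau^{2\ell}$, its spine is $\gamma_1$, and $F(o)=\gamma_1\triangle\gamma_2$.
- A *cycle* $\Gamma$ has weight $\tau^{|\Gamma|-1}$. Its spine and its even set are both $\Gamma$.

Let $\ell(o)$ be the length of the spine. The *load* of an unoriented path $P$ is the total weight of the objects whose spine contains $P$. We call $P$ *saturated* if $\operatorname{load}(P)\ge\tau^{|P|}$. We call it *forbidden* if it is saturated or has been discarded in (b) below. A path or cycle is *free* if it contains no forbidden path.

Let $L$ be the least integer with $n^4(t_0/\tau)^L\le1$. For $\ell=1,\dots,L$, do the following.

- **(a)** While some two nodes are joined by at least $M_\ell$ free paths of length $\ell$, select $M_\ell$ of them and orient them alike. We call this set a *bundle*. Add all $M_\ell^2$ ordered pairs from it as objects.
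- **(b)** Let $\mathcal P_\ell$ be the set of paths of length $\ell$ that are now free. Discard the bent ones. If $\ell=L$, discard all of them.

After that, add free cycles one at a time until none is left. Halt the whole procedure as soon as
$$\Phi:=\sum_ow(o)\min\{\ell(o),B^{1/4}\}$$
reaches $B$. One addition raises $\Phi$ by at most $\max_\ell\{4\ell\phi(\ell)^2,\ell\tau^{\ell-1}\}$, so $\Phi\le B+C$. Below, $\Phi$ and all loads take their final values.

A forbidden path stays forbidden. The construction therefore has two properties.

- **(P1)** Any two nodes are joined by at most $\phi(j)\tau^{-j}$ paths of $\mathcal P_j$.
- **(P2)** Let $P$ be a proper subpath of a bundle path, or a path inside an added cycle. Then $P\in\mathcal P_{|P|}$ and $P$ is not bent.

Free paths and cycles are found by extending members of some $\mathcal P_j$ by one edge. By (P1), and since $L=O(\log n)$, there are polynomially many of them. A bundle raises the load of each of its paths by at least $\phi(\ell)\tau^\ell$, so no path lies in more than $1+1/\phi(L)$ bundles. No cycle is added twice. Hence the running time is polynomial.

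### 3.2 Estimates and proof of the theorem

The next three lemmas are proved in Appendix A.2, as is Lemma 3.2.

**Lemma 3.3.**

1. *Every path satisfies $\operatorname{load}(P)\le C\tau^{|P|}$.*
2. *Fix directed edges $e_1,\dots,e_a$ and integers $j_1,\dots,j_{a-1}\ge0$. Consider the objects whose spine contains a path through $e_1,\dots,e_a$ in this order, with $j_i$ edges between $e_i$ and $e_{i+1}$. Their total weight is at most $C\tau^a\prod_i\phi(j_i)$.*
3. *In one bundle, prescribe directed edges at $a$ given positions. Let $j_0\ge j_1\ge\cdots$ be the lengths of the maximal runs of other positions. The fraction of paths that comply is at most $C(\tau e^\kappa)^a\exp\big(-\frac\kappa2\sum_{i\ge1}\sqrt{j_i}\big)$.*

**Lemma 3.4.** *For $0<y\le1$,*
$$S(y):=\sum_{e:\ \operatorname{load}(e)\ge y}\operatorname{load}(e)\le C(\Phi+1)\log^2(3/y).$$

The main obstacle to bounding the energy is that two paths could visit $k$ shared segments in $k!$ different orders. Excluding bent paths prevents this.

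Suppose some edges of a path are marked. A *gap* is a maximal run of unmarked edges. The *size* of the marked path is the number of marks plus the sum of the square roots of the gap lengths. The length is at most the square of the size, and removing marks cannot increase the size.

The *diagram* of two oriented paths $P,P'$ lists the pairs $(i,i')$ for which the $i$th edge of $P$ is the $i'$th edge of $P'$. It also records whether the two directions agree.

**Lemma 3.5.** *Let $R$ be large. Consider the pairs $P,P'$ such that $P$ has no bent proper subpath, and both have size at most $N$ when their common edges are marked. These pairs have at most $CN^4e^{\kappa N/50}$ different diagrams.*

**Proof of Theorem 3.1.** *The packing is large.* We claim that $\Phi\ge cB$. This is clear if the procedure was halted. Otherwise every cycle of $G'$ contains a forbidden path. Given $\omega$, delete one edge from each forbidden path inside $\omega$. What remains is a forest, so
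$$0.8\,b\le b_{G'}(t_0)\le\sum_{P\text{ forbidden}}t_0^{|P|}.\tag{4}$$
There are three contributions to the sum.

- By (P1), the paths discarded at length $L$ contribute at most $1$.
- By (P1) and Lemma 3.2, the discarded bent paths contribute at most $b\sum_{m>R^3}e^{Cm^{2/3}}(t_0/\tau)^m$. This is at most $b/10$ for large $R$.
- Every edge of a saturated path of length $j$ has load at least $\tau^j$. Inside an oriented spine, such a path is determined by its first edge. So these paths have total load at most $S(\tau^j)$, and there are at most $\tau^{-j}S(\tau^j)$ of them. By Lemma 3.4, saturated paths contribute at most $C(\Phi+1)\sum_jj^2(t_0/\tau)^j$.

Thus $0.7\,b\le C(\Phi+1)$. The claim follows, since $b\ge B$ and $B$ is large.

Keep only the kind of object that contributes more to $\Phi$. For $F\neq\varnothing$, let $w(F)$ be the total weight of the kept objects with $F(o)=F$.

*The first bound in (2).* For cycles this is now immediate. For a bundle, let $\nu_i(e)$ be the fraction of its paths whose $i$th edge is $e$. Lemma 3.3(3) gives
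$$\nu_i(e)\le h_i:=C\exp\Big(-\tfrac\kappa2\sqrt{\min\{i-1,\ell-i\}}\Big).$$
Since $\sum_e\nu_i(e)=1$, the average of $|\gamma_1\cap\gamma_2|$ over the pairs of the bundle is
$$\sum_{i,i'}\sum_e\nu_i(e)\nu_{i'}(e)\le\sum_{i,i'}\sqrt{h_ih_{i'}}\le C.$$
This constant does not depend on $R$, whereas $\ell>R/2$ by the girth condition. For large $R$, at least half of the pairs therefore have $|F(o)|\ge\ell$. The bound follows.

*The energy.* In the cycle case, the diagonal terms sum to at most $\tau^{-1}\sum_ow(o)\le CB$, so we consider only distinct cycles. In the pair case, exchanging $\gamma_1$ and $\gamma_2$ preserves weights and even sets. At the cost of a factor $4$, we may therefore assume in both cases that the spines of the two objects $o,o'$ share an edge.

In each of the two objects, mark the edges that occur in the other. Then extract three oriented *pieces* from it.

- $P_1$ is a shortest path in the spine containing all marks of the spine. It follows a fixed orientation of the spine.
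- For a pair, remove a longest gap from $\gamma_2$. Let $P_2$ be the part before it, read from the start of $\gamma_2$. Let $P_3$ be the part after it, read from the end. If there is no gap, take $P_2=\gamma_2$.

The pieces $P_2,P_3$ may be empty, and for a cycle they are. Every nonempty piece ends in a mark. By (P2), no piece has a bent proper subpath.

The *trace* $\Pi$ of the object lists, for each piece, the marked positions and the directed edges at them. We use the following notation.

- $a(\Pi)$ is the number of marks.
- $N(\Pi)$ is the sum of the sizes of the pieces.
- $e(\Pi)$ is the first edge of $P_1$.
- $W(\Pi)$ is the total weight of the kept objects that have trace $\Pi$ under some marking.

Within a bundle, $\gamma_1$ and $\gamma_2$ range independently. So parts 2 and 3 of Lemma 3.3 multiply to give
$$W(\Pi)\le C(\tau e^{2\kappa})^{a(\Pi)}e^{-\kappa N(\Pi)/2}.\tag{5}$$

Let $\Pi,\Pi'$ be the traces of $o,o'$. The edge $e(\Pi)$ is listed in $\Pi'$, so also $W(\Pi')\le2\operatorname{load}(e(\Pi))$. Multiply the $\eta$th power of this bound by the $(1-\eta)$th power of (5) for $\Pi'$. By (3),
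$$W(\Pi')\,t^{-a(\Pi')}\le C\operatorname{load}(e(\Pi))^\eta\,e^{-\kappa N(\Pi')/4}.$$
We have $|F(o)\cap F(o')|\le\min\{a(\Pi),a(\Pi')\}$. By symmetry, up to the diagonal terms already bounded,
$$\mathcal E_t(w)\le C\sum_{N(\Pi)\le N(\Pi')}W(\Pi)\operatorname{load}(e(\Pi))^\eta\,e^{-\kappa N(\Pi')/4}.\tag{6}$$
The sum runs over the pairs of traces that actually occur together.

Expand $W(\Pi)$ as a sum over objects $o$. Fix $o$ and the edge $e=e(\Pi)$ of its spine. Then $(\Pi,\Pi')$ is determined by the nine diagrams between the pieces. Indeed, the diagrams give all marked positions, $o$ and $e$ give the edges of $\Pi$, and the diagrams carry these edges over to $\Pi'$.

By Lemma 3.5, at most $(CN^4e^{\kappa N/50})^9$ choices have $N(\Pi)\le N(\Pi')\le N$. Since $9/50<1/4$, the sum of $e^{-\kappa N(\Pi')/4}$ over all choices is bounded. The right side of (6) is therefore at most
$$C\sum_e\operatorname{load}(e)^{1+\eta}\le C\sum_{i\ge0}2^{-i\eta}S(2^{-i})\le CB,$$
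by Lemmas 3.3(1) and 3.4. ∎

## 4. Application: estimating the noise and testing for balance

### 4.1 Estimation

**Theorem 4.1.** *Let $\varepsilon,\delta>0$. There is a deterministic estimator $\hat s(G,\sigma)$, computable in time $n^{O_\varepsilon(1)}$, with the following property. For all $G$, all $x$ and all $s\in[0,\frac12-2\varepsilon]$,*
$$\mathbb P\Big(|\hat s-s|\le C(\varepsilon,\delta)\,\beta_G(s+\varepsilon)^{-1/2}\Big)\ge1-\delta.$$

The estimator solves a moment equation. The next lemma, proved in Appendix A.3, analyzes it.

**Lemma 4.2.** *Let $w$ satisfy (2), let $\theta_*\in(\sqrt t,1]$, and let $\lambda\ge1$. Put*
$$f(\vartheta)=\sum_Fw(F)\big(\sigma_F\vartheta^{-|F|}-1\big),\qquad\Theta=\{\vartheta\in[\theta_*,1]:f(\vartheta)\ge-\lambda\sqrt B\}.$$
*There is $K$, depending only on the constants in (2), such that the following holds once $B$ is large in terms of $t,\theta_*,\lambda$ and those constants. For every $\theta\in[0,1]$, with probability at least $1-K\lambda^{-2}$,*

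1. *every element of $\Theta$ is at most $\theta e^{K\lambda/\sqrt B}$;*
2. *if $\theta\ge\theta_*$, then $\theta\in\Theta$.*

**Proof of Theorem 4.1.** We may assume that $\varepsilon$ is rational. Put $s_i=i\varepsilon/4$ and $\theta_i=1-2s_i$. Consider the finitely many $i\ge0$ with $s_{i+2}\le\frac12-\varepsilon$.

For each such $i$, run the construction with $t_0=\theta_{i+2}^2$ and $t=\theta_{i+1}^2$, for every power $B$ of $16$ up to $|E|$. Keep the largest value $B_i$ whose output satisfies (2), which can be checked directly. If $\beta_G(s_{i+2})$ is large, Theorem 3.1 gives $B_i\ge\beta_G(s_{i+2})/16$. Drop the indices for which $B_i$ does not exist or is too small for Lemma 4.2.

For the remaining indices, form $\Theta_i$ with $\theta_*=\theta_i$. Set
$$\hat\theta=\max_i\ e^{-K\lambda/\sqrt{B_i}}\max\Theta_i,\qquad \hat s=(1-\hat\theta)/2,$$
where $\max\varnothing=0$. This requires only the real roots of explicit polynomials, and accuracy $1/n$ suffices.

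Choose the integer $\lambda$ so that Lemma 4.2 holds for all indices at once with probability $1-\delta$. On this event $\hat\theta\le\theta$.

Now let $i=\lceil4s/\varepsilon\rceil$. Then $\theta\ge\theta_i$ and $s_{i+2}\le s+\varepsilon$. We may assume that $\beta_G(s+\varepsilon)$ is large, since otherwise the claim is trivial. So $i$ was kept, and $\hat\theta\ge\theta e^{-K\lambda/\sqrt{B_i}}$ with $B_i\ge\beta_G(s+\varepsilon)/16$. ∎

**Theorem 4.3.** *Let $\varepsilon\le s\le\frac12-\varepsilon$. Put $h=c\min\{1,\beta_G(s-\varepsilon)^{-1/2}\}$, where $c=c(\varepsilon)>0$ is small. For every $G$ and every estimator, there are labels $x$ and a noise level $s'\in\{s,s+2h\}$ under which $|\hat s-s'|\ge h$ with probability at least $1/3$.*

**Proof.** Put $\rho=\theta+2\varepsilon$, $u=\theta/\rho$ and $u'=(\theta-4h)/\rho$. Then $0\le u'<u\le1-2\varepsilon$ and $u-u'\le h/\varepsilon$. Let $\mu$ and $\mu'$ be the laws of the model with uniform labels and $\mathbb E\xi_e=u$ and $u'$. Then $P_s=N_\rho\mu$ and $P_{s+2h}=N_\rho\mu'$.

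Fix $\omega\subseteq E$. Cut its 2-core at the nodes of degree at least three. This gives at most $3\operatorname{cyc}(\omega)$ paths and cycles, and every even subset of $\omega$ is a union of them.

Given $\xi$, the observed signs on $\omega$ are uniform among those with the same products over even sets. So they can be generated from the products of $\xi$ along these paths and cycles, which are independent. Bounding relative entropy by $\chi^2$, we get
$$D(\mu_\omega\|\mu'_\omega)\le3\operatorname{cyc}(\omega)\max_{\ell\ge1}\frac{(u^\ell-u'^{\,\ell})^2}{1-u'^{\,2\ell}}\le C(\varepsilon)h^2\operatorname{cyc}(\omega).$$
Theorem 2.2 now gives $D(P_s\|P_{s+2h})\le C(\varepsilon)h^2\beta_G(s-\varepsilon)$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/3$. The two success events are disjoint, so one of them has probability at most $2/3$. ∎

**Remark 4.4.** Take any graphs $G_n$ and any target rate $r_n\to0$. Let $s^*$ be the supremum of the $s<1/2$ with $\liminf r_n^2\beta_{G_n}(s)>0$. By the two theorems, error $O(r_n)$ is attainable in polynomial time for $s<s^*$. It is not attainable by any method, uniformly near $s$, for $s>s^*$. We make no claim at $s=s^*$, and our constants deteriorate as $s\to1/2$.

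### 4.2 Testing

Let $\operatorname{err}_G(s)$ be the least sum of the two error probabilities of a test between $P_s$ and $Q$.

**Theorem 4.5.** *Let $0\le s<s+\varepsilon<1/2$. There are $c,C>0$, depending only on $s$ and $\varepsilon$, such that every graph satisfies*
$$c\,\beta_G(s+\varepsilon)\le D(P_s\|Q)\le\beta_G(s)\log2,$$
$$2^{-1-\beta_G(s)}\le\operatorname{err}_G(s)\le Ce^{-c\,\beta_G(s+\varepsilon)}.$$

**Proof.** *The bounds involving $\beta_G(s)$.* The marginal of $P_0$ on $\omega$ has relative entropy $\operatorname{cyc}(\omega)\log2$ from the uniform law. So Theorem 2.2 gives the upper bound on $D(P_s\|Q)$. The lower bound on $\operatorname{err}_G(s)$ follows from the Bretagnolle–Huber inequality $\operatorname{err}\ge\frac12e^{-D}$.

*The lower bound on relative entropy.* Both sides are additive over disjoint copies of $G$. We may therefore assume that $B=\beta_G(s+\varepsilon)$ is large. Take $w$ from Theorem 3.1 with $t_0=(\theta-2\varepsilon)^2$ and $t=(\theta-\varepsilon)^2$.

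Consider the model with uniform labels and $\mathbb E\xi_e=\vartheta\in(\theta-\varepsilon/2,\theta)$. Let $D(\vartheta)$ be its relative entropy from $Q$. For $e=uv$, let $m_e$ be the conditional mean of $x_ux_v$ given all signs except $\sigma_e$. The conditional mean of $\sigma_e$ is then $\vartheta m_e$. Differentiating one edge at a time with the chain rule gives
$$D'(\vartheta)=\sum_e\mathbb E\big[m_e\operatorname{artanh}(\vartheta m_e)\big]\ge\vartheta\sum_e\mathbb Em_e^2.$$

Put $Z_e=\sum_{F\ni e}w(F)\,\sigma_{F\setminus\{e\}}\,\vartheta^{1-|F|}$, which does not involve $\sigma_e$. Then
$$\sum_e\mathbb E[m_eZ_e]=\sum_Fw(F)|F|\ge cB.$$
Since $\vartheta^2/t$ is bounded away from $1$, we also have
$$\sum_e\mathbb EZ_e^2\le\sum_{F,F'}w(F)w(F')\,|F\cap F'|\,\vartheta^{-2|F\cap F'|}\le C\mathcal E_t(w)\le CB.$$
By Cauchy–Schwarz, $\sum_e\mathbb Em_e^2\ge cB$. Integrating over $\vartheta$ gives the claim.

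The upper bound on $\operatorname{err}_G(s)$ follows from this entropy bound and Theorem 2.3. The argument is in Appendix A.3. ∎

### 4.3 Graphs of given minimum degree and the SSBM

The model $\mathsf{SignedBlock}_k(p,q,s)$ of [19] has two communities of size $k$. The edge probability is $p$ inside a community and $q$ across. Given the unsigned graph, the signs follow our model.

**Corollary 4.6.** *Fix $s<1/2$ and $\delta>0$. In each case below, for small enough $\varepsilon$, the estimator of Theorem 4.1 satisfies $|\hat s-s|\le C|E|^{-1/2}$ with probability at least $1-\delta-o(1)$.*

1. *$G$ is any graph of minimum degree at least $d$, where $(d-1)(1-2s)^2>1$.*
2. *The signed graph is drawn from $\mathsf{SignedBlock}_k(p,q,s)$ with $k(p+q)\to\infty$.*
3. *It is drawn from $\mathsf{SignedBlock}_k(\gamma_1/k,\gamma_2/k,s)$ with $(\gamma_1+\gamma_2)(1-2s)^2>1$.*

The proof is in Appendix A.3. For $s>0$, this rate would be optimal even if the labels were revealed.

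The threshold in case 1 is sharp. Suppose $(d-1)t<1$, and take $d$-regular graphs whose girth tends to infinity. Then $b_G(t)$ is at most the expected number of cycles in $\omega$, which is $o(n)$. By Theorem 4.3, the rate $|E|^{-1/2}$ is unattainable on these graphs when $(d-1)(1-2s)^2<1$.

## Appendix A. Missing proofs

### A.1 Proofs from Section 2

**Proof of Lemma 2.1.** Part 1 is immediate from the definition of cycle rank.

For part 2, suppose $m$ edges lie on cycles of length at most $j$. Choose such cycles one by one, each containing an edge not used before. This gives at least $m/j$ cycles that are linearly independent over $\mathbb F_2$. Each lies in $\omega$ with probability at least $t^j$.

For part 3, couple the two percolations so that $\omega'\subseteq\omega$. Call a component of $\omega'$ large if it has at least $r$ nodes. Add to $\omega'$, one at a time, the edges of $\omega\setminus\omega'$ with both ends in large components. Their expected number is $(t-t')\sum_e\pi_e$. At most $n/r$ of them merge two components, and each of the others raises the cycle rank. ∎

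### A.2 Proofs from Section 3

**Proof of Lemma 3.2.** Lemma 2.1(2) gives $|\mathcal D_j|\le jt_0^{-j}b$. Round $j$ of Step 2 therefore creates at most $2|\mathcal D_j|/\Delta_j\le2j2^{-j}b$ new nodes. The sum over $j>R$ is at most $b/10$. Together with Step 1 and Lemma 2.1(1), this gives the first claim.

In $G'$, each node meets at most $\Delta_j$ edges of $\mathcal D_j$. So there are at most $2|\mathcal D_j|\,j\,\Delta_j^{\,j}\le be^{Cj^2}$ close pairs. For $j\le R$, the set $\mathcal D_j$ is empty. ∎

**Proof of Lemma 3.3.** (1) The load of $P$ can increase only while it is below $\tau^{|P|}$. A cycle adds at most $\tau^{|P|}$.

For a bundle, consider the paths that traverse $P$ in a given direction after $i$ steps. By (P1) and (P2), there are at most $\phi(i)\phi(\ell-|P|-i)\tau^{|P|-\ell}$ of them. Each is the spine of pairs of total weight $M_\ell\tau^{2\ell}\le2\tau^\ell$. So a bundle adds at most $4\tau^{|P|}\sum_i\phi(i)$.

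(2) By (P1) and (P2), at most $\prod_i\phi(j_i)\tau^{-j_i}$ such paths from $e_1$ to $e_a$ occur in spines. Apply part 1 to each of them.

(3) The ends of every run are determined by the prescribed edges and the ends of the bundle. So at most $\prod_{i\ge0}\phi(j_i)\tau^{-j_i}$ paths comply. Dividing by $M_\ell$, the fraction is at most
$$e^\kappa\tau^a\exp\Big(\kappa\sqrt\ell-\kappa\sum_{i\ge0}\sqrt{j_i}\Big).$$
Since $j_0$ is the longest run, concavity gives
$$\sqrt\ell\le a+\sqrt{j_0}+\sum_{i\ge1}\frac{j_i}{2\sqrt{j_0}}\le a+\sqrt{j_0}+\frac12\sum_{i\ge1}\sqrt{j_i}.$$
If there are no runs, use $\sqrt\ell\le a$. The case $a=0$ is trivial. ∎

**Proof of Lemma 3.4.** Call an edge heavy if its load is at least $y$. Suppose there are $m\ge1$ heavy edges. Choose an integer $1\le J\le C\log^2(3m)$ with $m^2\sum_{j\ge J}\phi(j)\le1$.

The number of heavy edges in the spine of $o$ is at most $\min\{\ell(o),J+2\}$, plus the number of pairs of heavy edges with at least $J$ edges between them along a path in the spine. By Lemma 3.3(2), the second term has weighted sum at most $C$ over all objects. Hence
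$$ym\le S(y)\le C(\Phi+1)\max\{1,JB^{-1/4}\}.\tag{7}$$
Since $\Phi\le B+C$, this gives $ym\le CB\log^2(3m)$, and so $m\le C(B/y)^2$. Therefore $J\le CB^{1/4}\log^2(3/y)$. Substitute this into (7). ∎

**Proof of Lemma 3.5.** Assume that $P$ and $P'$ have a common edge. The common edges form maximal runs along $P'$, and each run is also a subpath of $P$.

A *jump* is a gap of $P'$ between two runs. Its *span* is the distance along $P$ between its ends. Let $z$ be the larger of its length and its span. Jumps share no edges with $P$ or with each other. A jump and the corresponding part of $P$ together contain a cycle, so $R/2<z\le N^2$.

*Claim. For $y\ge R/2$, at most $C_0Ny^{-1/20}$ jumps have $z\in[y,2y)$, where $C_0$ is absolute.*

Put $h=\lfloor y^{1/10}\rfloor$. We may assume $N\ge\sqrt y$, since otherwise there are no such jumps. At most $N/\sqrt h$ jumps have length at least $h$. At most one joins the two ends of $P$. Set all of these aside. The remaining jumps have length less than $h$ and span in $[y,2y)$.

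Cut the nodes of $P$ into consecutive blocks of $h$. Suppose $m$ blocks contain an end of a common edge. Taking every second such block gives at least $m/2$ such ends, at mutual distance at least $h$. By subadditivity of the square root, $N\ge(m/2-1)\sqrt h$. Thus $m\le4N/\sqrt h$.

The remaining jumps form a loopless multigraph on these $m$ blocks. Suppose it has a cycle with at most $h$ edges. Join consecutive jumps along $P$ inside their common block. This gives a closed trail of length at most $2h^2$, so all its edges lie in $\mathcal D_{2h^2}$. The ends of each of its jumps are therefore $2h^2$-close. But along $P$ they are at distance at least $h^{10}\ge(2h^2)^3$. So $P$ has a bent proper subpath, which is excluded. Hence the multigraph has girth greater than $h$.

Suppose it had more than $2m$ edges. Then it would contain a subgraph of minimum degree three, and hence a ball of radius $\lfloor h/2\rfloor$ with at least $2^{\lfloor h/2\rfloor}$ blocks. Spans are less than $2y$, so such a ball has at most $2yh+1$ blocks. For large $R$ this is a contradiction. The claim follows.

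Put $\zeta=\kappa/50$. Summing the claim over dyadic ranges gives, for large $R$,
$$\sum_{\text{jumps}}z^{1/40}\le C_1NR^{-1/40}\le\zeta N/2,\tag{8}$$
where $C_1$ is absolute.

A diagram is determined by the following data.

- The two positions and the relative direction of the first common edge of $P'$. There are at most $2N^4$ choices.
- The lengths of the runs, which sum to at most $N$.
- For each jump, its length, its signed span, and the direction of the next run. There are at most $8z$ choices for a given $z$.

By (8), the number of nonempty diagrams is at most
$$2N^4e^{\zeta N}\sum_{k\ge0}\Big(\sum_{a\ge1}e^{-\zeta a/2}\Big)^{k+1}\Big(\sum_{z>R/2}8z\,e^{-z^{1/40}}\Big)^{k}.$$
The series converges for large $R$. ∎

### A.3 Proofs from Section 4

**Proof of Lemma 4.2.** Put $\bar\theta=\max\{\theta,\sqrt t\}$ and $X_\ell=\bar\theta^{-\ell}\sum_{|F|=\ell}w(F)(\sigma_F-\theta^\ell)$. By (1) and (2),
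$$\Big\|\sum_\ell a_\ell X_\ell\Big\|_{L^2}\le C\sqrt B\,\max_\ell|a_\ell|.\tag{9}$$
If $\theta\ge\theta_*$, then $f(\theta)=\sum_\ell X_\ell$. Part 2 follows from Chebyshev's inequality.

For $r>0$ write $f(\bar\theta e^r)=g(r)-H(r)$, where $g(r)=\sum_\ell e^{-r\ell}X_\ell$. The term $H$ is deterministic. By (2),
$$H(r)\ge\sum_Fw(F)(1-e^{-r|F|})\ge\tfrac c2B\min\{r,B^{-1/4}\}.$$
Put $r_0=K\lambda/\sqrt B$. If $K$ and $B$ are large, this lower bound is at least $2\lambda\sqrt B$ for all $r\ge r_0$.

By (9), $\|g(r)\|_{L^2}\le C\sqrt B$ and $\|g'(r)\|_{L^2}\le C\sqrt B/r$. So the supremum of $|g|$ over $[r,2r]$ has $L^2$ norm at most $C\sqrt B$. For $r\ge r_0$, the probability that $f(\bar\theta e^{r'})\ge-\lambda\sqrt B$ for some $r'\in[r,2r]$ is therefore at most
$$\frac{C}{B\min\{r,B^{-1/4}\}^2}.$$
Sum this over $r=2^kr_0\le\log(1/\sqrt t)$. The total is at most $C\lambda^{-2}+CB^{-1/2}\log B$, which is at most $C'\lambda^{-2}$ for large $B$.

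Outside this event, every element of $\Theta$ is at most $\bar\theta e^{r_0}$. If $\bar\theta=\theta$, this is part 1. Otherwise $\bar\theta e^{r_0}<\theta_*$ for large $B$, and $\Theta$ is empty. ∎

**Proof of the upper bound on $\operatorname{err}_G(s)$ in Theorem 4.5.** Put $s'=s+\varepsilon/2$. The entropy bound gives $D(P_{s'}\|Q)\ge4y_0$ with $y_0=c\,\beta_G(s+\varepsilon)$. We may assume $y_0\ge1$.

For some $y\ge y_0$, the set $\mathcal A=\{\log(dP_{s'}/dQ)\ge y\}$ has $P_{s'}(\mathcal A)\ge y^{-2}$. Otherwise the relative entropy would be at most $y_0+1/y_0$. Also $Q(\mathcal A)\le e^{-y}$.

Let the kernel $U$ flip a sign with the probability $\alpha\in(0,1/2)$ that turns noise $s$ into noise $s'$. Put $g=U^{\otimes E}\mathbf 1_{\mathcal A}$, and reject $Q$ when $g>e^{-y/2}$. Since $U^{\otimes E}$ preserves $Q$, Markov's inequality bounds the error under $Q$ by $e^{-y/2}$.

Both $\mathcal A$ and $g$ are invariant under switching, so under $P_s$ we may take $x\equiv1$. Let $\nu,\nu'$ be the laws of one sign at noise $s,s'$. Then
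$$U'(a,\cdot)=\frac{U(a,\cdot)-\alpha\nu'}{1-\alpha}$$
is a strictly positive Markov kernel with $\nu U'=\nu'$. Moreover $U=TU'$, where $T$ resamples from $\nu$ with probability $\alpha$.

The function $f=U'^{\otimes E}\mathbf 1_{\mathcal A}$ takes values in $(0,1]$ and has mean at least $y^{-2}$. Theorem 2.3 with $p=\alpha/2$ gives $\mathbb Eg^{-p}\le y^2$. So the error under $P_s$ is at most $y^2e^{-py/2}$. ∎

**Proof of Corollary 4.6.** Put $t=(\theta-2\varepsilon)^2$. It suffices to show that $b_G(t)\ge c|E|$, with high probability in cases 2 and 3. Case 2 follows from $b_G(t)\ge t|E|-n$.

*Case 1.* Choose $\varepsilon$ and $t'<t$ with $(d-1)t'>1$. Let $\pi>0$ be the survival probability of $t'$-percolation on the $(d-1)$-ary tree.

Order the edges at each node cyclically. The successors of a directed edge $(u,v)$ are the $d-1$ edges that follow it at $v$, directed away from $v$. Every directed edge then has exactly $d-1$ predecessors as well. For each edge $e$, explore successors to depth $r$ from both of its directions.

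Take a maximal family of edge-disjoint cycles of length at most $2r+1$, and let $m$ be its size. Then $b_G(t)\ge mt^{2r+1}$. For all but $C_rm$ edges $e$, the exploration avoids the edges of these cycles. It then consists of two disjoint trees, so $\pi_e\ge\pi^2$. Lemma 2.1(3) gives
$$b_G(t)\ge(t-t')\pi^2(|E|-C_rm)-n/r.$$
Fix $r$ large. Since $n\le|E|$, one of the two lower bounds is at least $c|E|$.

*Case 3.* Choose $\varepsilon$ and $t'<t$ with $(\gamma_1+\gamma_2)t'>1$. The unsigned graph converges locally in probability to the Poisson Galton–Watson tree of mean $\gamma_1+\gamma_2$. Let $\pi>0$ be the survival probability of $t'$-percolation on this tree.

The quantity $\pi_e$ depends only on the $r$-neighborhood of $e$. So for every fixed $r$ we have $\sum_e\pi_e\ge\pi^2|E|/2$ with high probability. Apply Lemma 2.1(3) with $r$ large. ∎

## References

1. E. Abbe, A. S. Bandeira, A. Bracher, A. Singer. Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. arXiv:1404.4749.
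2. E. Abbe, E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227.
3. E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. *Math. Stat. Learn.* 1 (2018).
4. N. Alon, E. Bachmat. Regular graphs whose subgraphs tend to be acyclic. *Random Structures Algorithms* 29 (2006).
5. D. Banerjee, Z. Ma. Optimal hypothesis testing for stochastic block models with growing degrees. arXiv:1705.05305.
6. Y. Chen, C. Suh, A. J. Goldsmith. Information recovery from pairwise measurements. arXiv:1504.01369.
7. D. De, D. Kunisky. Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise. arXiv:2510.08541.
8. Z. Dvořák, S. Norine. Small graph classes and bounded expansion. *J. Combin. Theory Ser. B* 100 (2010).
9. K. Frankston, J. Kahn, B. Narayanan, J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194 (2021).
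10. S. B. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS* 2017.
11. M. Lelarge, L. Massoulié, J. Xu. Reconstruction in the labelled stochastic block model. *IEEE Trans. Netw. Sci. Eng.* 2 (2015).
12. J. Liu, R. van Handel, S. Verdú. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.* 2 (2019).
13. R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.* 20 (1992).
14. E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162 (2015).
15. E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.* 23 (2013).
16. P. Nelson. On the probability that a random subgraph contains a circuit. arXiv:1502.05009.
17. Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.
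18. Y. Polyanskiy, Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.
19. S. J. Robertson. Matrix concentration for random signed graphs and community recovery in the signed stochastic block model. arXiv:2412.20620.
20. A. Samorodnitsky. On the entropy of a noisy function. *IEEE Trans. Inform. Theory* 62 (2016).
21. L. Stephan, L. Massoulié. Non-backtracking spectra of weighted inhomogeneous random graphs. *Math. Stat. Learn.* 5 (2022).
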